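# The polynomial-time sample complexity of sparse mixtures, assuming noisy 4XOR is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a density is a mixture of $k$ members of a known family of $M$ densities. Exhaustive search estimates it to squared Hellinger error $\varepsilon$ from order $k\log(M/\varepsilon)/\varepsilon$ observations, whereas the bounds for greedy methods call for order $k\log M/\varepsilon^2$. We show that the larger number is the exact order needed in polynomial time, for each sufficiently small fixed $\varepsilon$ and in the worst case over families. The lower bound assumes that noisy 4XOR with $\nu$ unknowns and $\nu^2/\log\nu$ equations is hard; an analogous hypothesis over a large field also suffices. It covers estimators with arbitrary output. The matching upper bound requires nothing of the family. Under a low-noise hypothesis over a large field, we also obtain a gap that is polynomial in the sample size. Finally, with no complexity assumption, we prove the same lower bound for $k\ge2$ and estimators that reach the family through at most order $\sqrt M/k^3$ one-component searches.

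## 1 Introduction

Jones [1992] and Barron [1993] showed that a function in a convex hull can be approximated one term at a time, with squared error inversely proportional to the number of terms. Li [1999] and Li and Barron [2000] carried this to mixture densities with bounded density ratios. If the target has $k$ components, their $K$-step approximation error has order $k/K$. Estimating $K$ components among $M$ candidates costs about $K\log M/n$, and balancing the two terms gives the risk rate

$$\sqrt{k\log M/n}.$$

Optimizing all $k$ components jointly gives essentially the square of this rate, but it means examining about $M^k$ subsets.

The note [N] that prompted this work removes the density ratio condition from the approximation theory by passing to K-divergence. Its algorithm uses the comparison mixture, and it leaves statistical risk aside. It locates the value of greedy results in their being algorithms. This raises two questions. Can the greedy risk rate be attained from data for an arbitrary family? If so, is the square root a defect of the method or the price of feasible computation?

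The first question has a positive answer (Theorem 2.1). Our main result, Theorem 3.1, addresses the second. A polynomial-time estimator that improves the greedy sample size by a large enough universal factor, even at a single small accuracy, would give new algorithms for noisy sparse linear equations. The estimator may read the whole family and may return any density. The hard families are constructed for the purpose, so the result concerns guarantees for arbitrary families and makes no claim about Gaussian mixtures in particular.

On the statistical side, Dalalyan and Sebbar [2018] obtain fast sparse rates under bounded ratios and a compatibility condition. Compton et al. [2026] determine the rate for unrestricted mixtures of $M$ arbitrary densities. Bhaskara et al. [2015] approximate a known sparse mixture in polynomial time and give conditional lower bounds on the number of components returned. Bruna et al. [2021] prove hardness for Gaussian mixtures, in a model where the candidate components are too many to enumerate.

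The closest lower bounds concern sparse regression. Zhang et al. [2014] treat estimators with sparse output. Buhai et al. [2024] and Kelner et al. [2024] allow arbitrary output, starting from conjectures about negatively spiked sparse PCA. Gupte et al. [2024] give reductions from lattice problems. The use of random constraint systems against learners with arbitrary output goes back to Daniely et al. [2013]. We know of no earlier reduction that identifies the polynomial-time sample complexity of sparse mixtures.

All proofs are collected in the last section.

## 2 Estimation by one-component searches

Let $\Phi=\{\phi_1,\dots,\phi_M\}$, with $M\ge2$, be probability densities with respect to a common measure. A *$k$-mixture* is a mixture of at most $k$ of them. We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and identify distributions with their densities. For a probability $Q$ on $\{1,\dots,M\}$, define

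$$\bar\phi_Q:=\mathbb E_{\gamma\sim Q}\,\phi_\gamma,\qquad c_Q^2:=\int\frac{\mathbb E_{\gamma\sim Q}\,\phi_\gamma^2}{\bar\phi_Q},$$

with $0/0=0$. This is the constant of Li and Barron, evaluated at the mixture itself. Since $Q(\gamma)\phi_\gamma\le\bar\phi_Q$, it is at most the number of atoms of $Q$.

Let $X_1,\dots,X_n$ be independent draws from $P$. For a nonnegative function $F$, put

$$R(F,\gamma):=\frac1n\sum_{i=1}^n\frac{\phi_\gamma(X_i)}{F(X_i)+\phi_\gamma(X_i)}\in[0,1].$$

Fix $K\ge1$ and set $T=\lceil K^2(K+1)^2\log M/2\rceil$. For $t=1,\dots,T$, let $F_t$ be the sum of $K$ members drawn independently from

$$Q_t(\gamma)\propto\exp\Big(\sqrt{8\log M/T}\,\sum_{t'<t}R(F_{t'},\gamma)\Big).$$

The estimate is $\hat f=F_t/K$ for a uniformly random $t$. The symmetry behind this procedure is the one used for stable lotteries by Cheng et al. [2019]. Its analysis uses a bounded likelihood ratio, in the spirit of Baraud et al. [2017].

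**Theorem 2.1.** *For every $P$ with a density and every $Q$,*

$$\mathbb E\,d_H^2(P,\hat f)\le63\,d_H^2(P,\bar\phi_Q)+\frac{9c_Q^2}{K}+\frac{12K\log M}{n}.$$

Substituting $c_Q^2\le k$ gives the greedy rate.

**Corollary 2.2.** *If $P$ is a $k$-mixture, $n\ge k\log M$ and $K=\lceil\sqrt{kn/\log M}\rceil$, then*

$$\mathbb E\,d_H^2(P,\hat f)\le33\sqrt{k\log M/n}.$$

*The estimator uses a number of operations polynomial in $M$ and $n$.*

For comparison, rounding the weights covers the $k$-mixtures to squared Hellinger accuracy of order $\varepsilon$ by $(CM/\varepsilon)^k$ densities. A tournament over this cover [Birgé, 2006] has risk at most $\varepsilon$ from $O(k\log(M/\varepsilon)/\varepsilon)$ observations.

We first ask whether a better greedy criterion could close the gap. An *$r$-component search* specifies an arbitrary score for $r$-tuples of pairs $(\gamma,\phi_\gamma)$. It returns the tuple with the highest score, with ties broken lexicographically by index. A *search estimator* learns about $\Phi$ only through such searches. Its scores may depend on the data, on random numbers and on earlier answers. Its other computations and its output are unrestricted.

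The estimator above uses $KT$ one-component searches, because a draw from $Q_t$ maximizes the exponent plus independent Gumbel noise.

**Theorem 2.3.** *There is a universal $c_0>0$ with the following property. Let $k\ge2$, $r,s\ge1$ and $\varepsilon:=\sqrt{k\log M/n}\le1$. Suppose that*

$$srk^3\le c_0\sqrt M\qquad\text{and}\qquad(r-1)\log(2/\varepsilon)\le c_0\min\{\log M,\;k\varepsilon\}.$$

*For every estimator making at most $s$ searches of $r$ components, there are $M$ densities on a finite set and a $k$-mixture of them at which its squared Hellinger risk is at least $c_0\varepsilon$.*

The second condition is empty when $r=1$. Thus Corollary 2.2 is optimal among estimators making polynomially many (in $n$) one-component searches, once $M$ exceeds a suitable power of $n$.

All of our lower bounds use the same targets. For $h\in\{\pm1\}^N$ and $0<\delta\le1/2$, define a distribution on $[N]\times\{\pm1\}$ by

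$$P_h(i,\sigma):=\frac{1+\sigma\delta h_i}{2N}.$$

Any density $f$ on this set gives a guess $\hat h_i$, namely the sign of $f(i,1)-f(i,-1)$, with ties resolved as $+1$.

**Lemma 2.4.**

*(i) The fraction of coordinates with $\hat h_i\ne h_i$ is at most $4d_H^2(P_h,f)/\delta^2$.*

*(ii) Let $h$ be uniform and $n\le N/(8\delta^2)$. Any guess of $h_i$ based on $n$ draws from $P_h$ and on side information independent of $h$ is wrong with probability at least $1/4$.*

## 3 Estimation in polynomial time

Now let the sample space be finite. A *polynomial-time estimator* receives $k$, the sample, and the complete table of $\Phi$ as rational numbers. It returns a probability vector, and it may be randomized.

For a prime $p$, the problem $\mathrm{4LIN}(p,\nu,m,\eta)$ presents $m$ independent equations in $\nu$ unknowns over $\mathbb F_p$. Each left side has four distinct uniformly chosen unknowns, with uniform nonzero coefficients. There are two cases.

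- In the *null* case, the right sides are independent and uniform.
- In the *planted* case, they are the values of the left sides at a uniform secret $z\in\mathbb F_p^\nu$. Each is independently changed, with probability $\eta$, by a uniform nonzero amount.

A randomized test *solves* the problem if both error probabilities are at most $1/100$ for all large $\nu$. The case $p=2$ is noisy 4XOR, a standard source of hardness in the line of Feige [2002] and Alekhnovich [2003]. Let $p_\nu$ be the least prime that is at least $\nu$.

**Theorem 3.1.** *Let $c=2^{-30}$. For each $\varepsilon\in(0,c]$ there is an $\eta>0$ with the following property. Suppose a polynomial-time estimator has squared Hellinger risk at most $\varepsilon$ from*

$$n=\lceil c\,k\log M/\varepsilon^2\rceil$$

*observations, for every family, every $k$ and every $k$-mixture. Then:*

*(a) $\mathrm{4LIN}(2,\nu,m,\eta)$ can be solved in time $2^{O(\nu^2/m)}\nu^{O(1)}$ whenever $\nu\log\nu\le m\le\nu^2$;*

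*(b) $\mathrm{4LIN}(p_\nu,\nu,m,\eta)$ can be solved in polynomial time for some $m=O(\nu^2\log\nu)$.*

*The implied constants may depend on $\varepsilon$ and on the estimator.*

Both conclusions go beyond the algorithms known to us. For $p=2$, the spectral method of Wein et al. [2019] takes time $\nu^{O(\ell)}$ with $\nu^2/\ell$ equations, up to logarithmic factors in the number of equations. Part (a) would reduce that time to $2^{O(\ell)}\nu^{O(1)}$. Over larger fields, the polynomial-time method of Kocurek and Manohar [2025] uses about $p\nu^2$ equations, and they give sum-of-squares evidence for the dependence on $p$. Part (b) would save almost a factor of $\nu$. We therefore consider two hypotheses.

**(H1)** For every fixed $\eta\in(0,1/2)$, no polynomial-time test solves $\mathrm{4LIN}(2,\nu,\lfloor\nu^2/\log\nu\rfloor,\eta)$.

**(H2)** For every fixed $\eta\in(0,1/2)$, no polynomial-time test solves $\mathrm{4LIN}(p_\nu,\nu,\lfloor\nu^2\log^2\nu\rfloor,\eta)$.

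Hypothesis (H1) follows from the conjecture that noisy 4XOR is hard with $o(\nu^2)$ equations. It is stronger than the frequently used version with $\nu^{2-\kappa}$ equations for fixed $\kappa>0$. Hypothesis (H2) is less studied, but it lies polynomially far from the known algorithmic threshold. Either one suffices.

**Corollary 3.2.** *Assume (H1) or (H2). For every fixed $\varepsilon\le c$, the worst-case sample size needed to estimate a $k$-mixture to squared Hellinger risk $\varepsilon$ in polynomial time has order*

$$k\log M/\varepsilon^2.$$

*Precisely, the constant $33^2$ suffices for all $k$ and all families, and the constant $c$ does not. In particular, no polynomial-time estimator has a general risk bound $\psi(k\log M/n)$ with $\psi(x)=o(\sqrt x)$ as $x\to0$.*

A statement at fixed accuracy leaves room for a fast rate with extra logarithmic factors. A hypothesis with lower noise excludes that too.

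**(H3)** For some $\tau\in(0,1/4)$, no polynomial-time test solves $\mathrm{4LIN}(p_\nu,\nu,\lfloor\nu^{2+\tau}\rfloor,\nu^{-\tau})$.

**Theorem 3.3.** *Assume (H3), and let $C,\kappa>0$. No polynomial-time estimator has squared Hellinger risk at most $C(k/n)^{2/3+\kappa}\log^C(Mn)$ for all families, all $k$-mixtures and all $n$.*

We do not know whether $2/3$ can be replaced by $1/2$ here. The same construction applies to regression with unrestricted output.

**Corollary 3.4.** *Assume (H3). There is a $\kappa>0$ for which no polynomial-time algorithm does the following. Given any $N\times M$ matrix $G$ with $M\le N^3$, and $y\sim\mathcal N(G\theta,4I)$ where $\theta$ has at most $N^{1-\kappa}$ nonzero entries, it returns $\hat y$ with $\mathbb E\|\hat y-G\theta\|^2\le N/16$.*

The reduction uses the right sides of the equations to encrypt $h$, and it builds the family from the encrypted message. In the null case, the family says nothing about $h$. In the planted case, a few members decrypt it, each using a short piece of the secret.

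The obstacle is that decryption is modular while mixing is addition over the reals. Suppose one member holds $x\in\mathbb Z_q^\mu$ and another holds $x+h$. Their integer representatives differ by $h$, except in about $\mu/q$ coordinates that wrap around. This is the lifting step of homomorphic secret sharing [Boyle et al., 2019], and it is enough for Theorem 3.3. The sharp rate requires repairing all the coordinates with only $O(\mu/q^2)$ bits of advice. The next lemma does so by adapting the correlated sampling of Raz [2008] and Kindler et al. [2008].

**Lemma 3.5.** *Let $q\ge8$ be even and $\mu=q^3$. There are sets $\Lambda(x)\subset\{-q/2,\dots,q/2\}^\mu$, indexed by $x\in\mathbb Z_q^\mu$ and each of size at most $e^{50q}$, such that*

$$h\in\Lambda(x+h)-\Lambda(x)\qquad\text{for all }x\in\mathbb Z_q^\mu\text{ and }h\in\{\pm1\}^\mu.$$

*The difference of the two sets is taken in $\mathbb Z^\mu$.*

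To turn such lists into densities, we use a *table system*. It has $m$ equations, $b$ left holders and $b$ right holders. Each equation $e$ belongs to one holder on each side. It comes with two tables $x_e,x'_e:[U]\to\mathbb Z_q^\mu$, whose arguments we call labels.

Fix nonempty lists $\Lambda(x)$ and signs $h=(h_e)_{e\le m}$, with $h_e\in\{\pm1\}^\mu$. Given a label for every holder, call $e$ *good* if

$$h_e\in\Lambda(x'_e(u'))-\Lambda(x_e(u)),$$

where $u$ and $u'$ are the labels of its left and right holders. Otherwise call it *bad*. Bad equations will be rare and will be corrected individually, an idea also used by Jain et al. [2021].

**Lemma 3.6.** *Let $q$ be even, and let the lists be subsets of $\{-q/2,\dots,q/2\}^\mu$ of size at most $V$. Let $D$ and $B$ be positive integers. From the table system and the lists alone, one can enumerate a family of*

$$M\le2mD\cdot U\cdot V^D\cdot(2q+1)^{\mu B}\sum_{i\le B}\binom Di$$

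*densities with the following property. For any $h$, if some labeling leaves at most $m_0$ bad equations, then $P_h$, with $N=m\mu$ and $\delta=1/(2q)$, is a mixture of at most $2b+2m/D+m_0/B$ members.*

## Proofs

We begin with two facts used in several proofs. For even $q\ge8$, let $w(i)=(2/q)\cos^2(\pi i/q)$ for integers $|i|<q/2$, and let $w(i)=0$ otherwise. This is a symmetric probability mass function. Its square root has at most $q$ nonzero increments, each of size at most $\sqrt{2/q}\,\pi/q$. Hence

$$\sum_i\big(\sqrt{w(i+1)}-\sqrt{w(i)}\big)^2\le2\pi^2/q^2.\tag{1}$$

Next, for nonempty $I\subset[N]$ and $a\in[-q,q]^I$, define the density

$$\phi_{I,a}(i,\sigma):=\mathbf 1\{i\in I\}\,\frac{1+\sigma a_i/q}{2|I|}.$$

Suppose that sets $I_1,\dots,I_k$ cover each coordinate exactly twice, and that arrays $a^1,\dots,a^k$ on them, extended by zero, sum to $2q\delta h$. Then

$$P_h=\sum_j\frac{|I_j|}{2N}\,\phi_{I_j,a^j}.\tag{2}$$

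**Proof of Theorem 2.1.** The exponential weights bound [Cesa-Bianchi and Lugosi, 2006, Thm 2.2] holds for every sequence of gains in $[0,1]$. It gives, for each $\gamma$,

$$\frac1T\sum_tR(F_t,\gamma)\le\frac1T\sum_t\sum_{\gamma'}Q_t(\gamma')R(F_t,\gamma')+\sqrt{\frac{\log M}{2T}}.$$

Given the data and the past, a draw from $Q_t$ is exchangeable with the $K$ summands of $F_t$. Each inner sum therefore has conditional expectation at most $1/(K+1)$. The last term is at most $1/(K(K+1))$. It follows that $\mathbb E\,R(K\hat f,\gamma)\le1/K$ for every $\gamma$.

Write $g=\bar\phi_Q$, $u=\mathbb E_Q\phi_\gamma^2/(Kg)$ and $\kappa=\int u=c_Q^2/K$. For a density $f$, let $f'=f+u$. By Cauchy–Schwarz,

$$K\,\mathbb E_Q\frac{\phi_\gamma}{Kf+\phi_\gamma}\ge\frac{Kg^2}{Kfg+\mathbb E_Q\phi_\gamma^2}=\frac g{f'}.$$

Averaging the bound on $R$ over $Q$ now gives

$$\mathbb E\,\frac1n\sum_i\frac g{\hat f'}(X_i)\le1.\tag{3}$$

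Fix $f$, and let $f_0$ be the density of $P$. Set

$$Z_f=e^{(1-g/f')/2},\qquad H_f^2=\int(\sqrt{f'}-\sqrt g)^2,\qquad\Delta=d_H(P,g).$$

Let $\zeta=\min\{\sqrt{f'/g},2\}-1$, with $\zeta=1$ where $g=0$. Since $e^{(1-x)/2}\le\min\{x^{-1/2},2\}$ for $x\ge0$, we have $Z_f\le1+\zeta$. Moreover $|\zeta|\le1$, $\int g\zeta^2\le H_f^2$, and

$$\int g\zeta\le\int\sqrt{gf'}-1=\frac{\kappa-H_f^2}2.$$

Expanding $f_0-g=(\sqrt{f_0}-\sqrt g)^2+2\sqrt g(\sqrt{f_0}-\sqrt g)$ yields

$$\log\mathbb E_PZ_f\le\mathbb E_P\zeta\le\frac{\kappa-H_f^2}2+\Delta^2+2\Delta H_f\le\frac\kappa2-\frac{H_f^2}4+5\Delta^2.\tag{4}$$

For each fixed $f$, the product $\prod_i[Z_f(X_i)/\mathbb E_PZ_f]$ has mean one. The estimate takes at most $M^K$ values. Bounding its product by the sum over all these values and applying Jensen's inequality gives

$$\mathbb E\Big[\frac1n\sum_i\log Z_{\hat f}(X_i)-\log\mathbb E_PZ_{\hat f}\Big]\le\frac{K\log M}n.$$

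The first term has nonnegative expectation by (3). Thus (4) implies

$$\mathbb EH_{\hat f}^2\le2\kappa+20\Delta^2+4K\log M/n.$$

Finally, $(\sqrt{f'}-\sqrt f)^2\le u$, so $d_H^2(P,\hat f)\le3(\Delta^2+H_{\hat f}^2+\kappa)$. ∎

**Proof of Theorem 2.3.** Put $D=2\lceil\log M/\varepsilon\rceil$, $q=2\lceil18/\sqrt\varepsilon\rceil$ and $\delta=1/q$. For small $c_0$ we have $\log M\ge1$, so $D\le4\log M/\varepsilon$. Also $36\le q\sqrt\varepsilon\le38$.

*The families.* Form a $D$-regular multigraph on $\mathbb Z_k$ in $D/2$ rounds. Each round adds the $k$ edges $\{j,j+d\}$, where $d$ cycles through $1,\dots,k-1$ from round to round. Two vertices are joined by at most $2+2D/k$ edges. The $N=kD/2$ edges are our coordinates, and $I_j$ denotes the set of edges at $j$. Since $N\ge n\varepsilon$, we have $n\le N/(8\delta^2)$.

Let $w_\pm$ be the shifts of $w$ by $\pm1$, and let $\bar w=(w_++w_-)/2$. Give each vertex $j$ its own group of $L=\lfloor M/k\rfloor$ indices. In the *null family*, the members of group $j$ are independent copies of $\phi_{I_j,a}$, where $a$ has independent $\bar w$ entries. Leftover indices receive a fixed density.

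Draw $h$ uniformly and the data from $P_h$. For each edge $e$, draw $\xi_e\sim w$ independently, and give the two endpoints of $e$ the entries $h_e+\xi_e$ and $h_e-\xi_e$. This defines $k$ *planted members*, and $P_h$ is a mixture of them by (2). Choose an independent uniform position $\gamma_j$ in each group. For $S\subset\mathbb Z_k$, let $\Phi^S$ be the null family with planted member $j$ substituted at $\gamma_j$ for each $j\in S$.

*A second moment bound.* Condition on $h$, the data and the estimator's random numbers. For $|S|\le r$, compare the law of the planted members in $S$ with that of independent null members. The likelihood ratio factors over edges. An edge with one endpoint in $S$ contributes the second moment

$$\sum\frac{w_\pm^2}{\bar w}=1+\sum\frac{(w_+-w_-)^2}{2(w_++w_-)}\le1+\sum(\sqrt{w_+}-\sqrt{w_-})^2\le1+\frac{80}{q^2},$$

by (1). An edge with both endpoints in $S$ contributes at most $4q$, because $\bar w(h_e\pm\xi)\ge w(\xi)/2$. The total second moment is at most $\chi^{|S|}$, where

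$$\chi=(1+80/q^2)^D\,(4q)^{(r-1)(1+D/k)}.$$

The first factor is at most $M^{1/4}$. For small $c_0$, the hypothesis on $r$ makes the second factor at most $M^{1/4}$ as well.

*The searches miss the planted members.* Run the estimator on each $\Phi^S$, with the same data and random numbers. The null run is independent of the positions. It therefore returns some $\gamma_j$ with probability at most $sr/L$.

Suppose it returns none, and yet the run on the fully planted family differs from it. Then there is a nonempty $S$ with $|S|\le r$ and the following property: in some search of the null run, a tuple from $\Phi^S$ using all the planted members in $S$ outranks the null winner.

Take such an $S$ that is minimal under inclusion. Every tuple from $\Phi^S$ that outranks a null winner then uses all the planted members in $S$. The run on $\Phi^S$ agrees with the null run until the first search with such a tuple, and there it returns one.

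Let $E_S$ be the event that the run on $\Phi^S$ returns a tuple containing every $\gamma_j$, $j\in S$. If the substituted members were independent null members, the run would be independent of the positions. In that case $E_S$ would have probability at most $s(r/L)^{|S|}$. By Cauchy–Schwarz, its actual probability is at most $\sqrt s\,(\chi r/L)^{|S|/2}$.

Since $L\ge M/(2k)$, the null and fully planted runs differ with probability at most

$$\frac{sr}L+\sqrt s\sum_{i\ge1}\big(k\sqrt{\chi r/L}\big)^i\le3\sqrt{2srk^3/\sqrt M}\le\frac18$$

for small $c_0$.

The null family is independent of $h$. By Lemma 2.4(ii), the expected fraction of wrong signs is at least $1/4$ in the null run, and hence at least $1/8$ in the planted run. By Lemma 2.4(i), the average risk is at least $1/(32q^2)\ge\varepsilon/(32\cdot38^2)$. Some realization of the family and target has at least this risk. ∎

**Proof of Lemma 2.4.** If $\hat h_i\ne h_i$, the points $(\sqrt{f(i,1)},\sqrt{f(i,-1)})$ and $(\sqrt{P_h(i,1)},\sqrt{P_h(i,-1)})$ lie on opposite closed sides of the diagonal. Their squared distance is at least

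$$\frac{(\sqrt{1+\delta}-\sqrt{1-\delta})^2}{4N}\ge\frac{\delta^2}{4N}.$$

Summing over $i$ proves (i).

For (ii), condition on the side information and on the other coordinates of $h$. The I-divergence between the two possible laws of the sample is

$$\frac{n\delta}N\log\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}N\le\frac12.$$

Their total variation distance is at most $1/2$ by Pinsker's inequality. Every guess therefore errs with probability at least $1/4$. ∎

**Proof of Theorem 3.1.** Let $q=2^J$ be the largest power of two with $256q^2\varepsilon\le1$. Then $q\ge8$ and $1/\varepsilon<2^{10}q^2$. Put $\mu=q^3$ and $\eta=1/(16\mu^2J)$. Fix the lists of Lemma 3.5. They depend only on $\varepsilon$, so they can be built into the test.

*Step 1: a test for table systems.* Let

$$B=\lceil\log(2mU)\rceil,\qquad D=\mu B,\qquad k=\lfloor5m/D\rfloor,$$

and suppose that

$$bD\le m.\tag{5}$$

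We are given a uniform $h$ and a random table system. Build the family of Lemma 3.6, which satisfies

$$\log M\le D\big(2+50q+\log(4q+2)\big)\le52qD.$$

In particular $M\le(mU)^{O(1)}$. With $N=m\mu$, we also have $k\log M\le260N/q^2$. Therefore

$$n=\lceil ck\log M/\varepsilon^2\rceil\le1+260\cdot2^{-10}Nq^2\le\frac{Nq^2}2=\frac N{8\delta^2}.$$

Run the estimator on this family and $n$ fresh draws from $P_h$. Choose a uniform coordinate $i$, and accept if $\hat h_i=h_i$. This takes time $(mU)^{O(1)}$. We will use the test in two situations.

- *The table system is independent of $h$.* By Lemma 2.4(ii), the test accepts with probability at most $3/4$.
- *There is a random labeling under which each equation is bad with probability at most $1/(16\mu)$.* By Markov's inequality, with probability at least $15/16$ at most $m/\mu$ equations are bad. On that event, (5) and Lemma 3.6 make $P_h$ a $k$-mixture. By Lemma 2.4(i), the test rejects with probability at most $1/16+16q^2\varepsilon\le1/8$.

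The acceptance probabilities thus differ by at least $1/8$.

*Step 2: tables from binary equations.* Partition the unknowns into $\lceil\nu/L\rceil$ blocks of size at most $L$, where

$$L=\lceil C_1(\nu^2/m+\log\nu)\rceil$$

and $C_1\ge1$ is a constant chosen below. For large $\nu$ we have $L\le\nu$. The holders on each side are the ordered pairs of blocks, so $b\le4\nu^2/L^2$. The left holder of an equation is the pair of blocks containing its first two unknowns. Its right holder is the pair containing the last two.

Consider $\mu J$ planted instances with the same left sides and with independent secrets and noise. Index them by $t\in[\mu]$ and $0\le j<J$. Write their right sides as

$$y_e^{t,j}=\alpha_e^{t,j}\oplus\beta_e^{t,j}\oplus\xi_e^{t,j},$$

where $\alpha$ is the parity of the first two unknowns, $\beta$ is the parity of the last two, and $\xi$ is the noise. Define elements of $\mathbb Z_q$ by

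$$A_{e,t}=\sum_j2^j\alpha_e^{t,j},\qquad A'_{e,t}=\sum_j2^j\beta_e^{t,j},\qquad Y_{e,t}=A_{e,t}+\sum_j2^j\big(\beta_e^{t,j}\oplus\xi_e^{t,j}\big).$$

A label proposes values for a holder's unknowns in all $\mu J$ secrets, so we may take $U=2^{2L\mu J}$. Let $A_e(u)$ and $A'_e(u)$ be the vectors computed from the proposal $u$. For an arbitrary array $Y\in\mathbb Z_q^{m\times\mu}$ and an independent uniform $h$, define

$$x_e(u)=A_e(u),\qquad x'_e(u)=Y_e+h_e-A'_e(u).$$

These tables can be computed from the left sides and $Y+h$, without knowledge of the secrets.

Since $L\ge\log\nu$ and $m\le\nu^2$, we have $D\le C_2L$ with $C_2$ depending only on $\varepsilon$. Then $bD\le4C_2\nu^2/L$, so (5) holds once $C_1\ge4C_2$.

If $Y$ is uniform and independent of the left sides, the table system is independent of $h$. If instead $Y$ comes from the planted instances, give every holder its true label. Except with probability $\mu J\eta=1/(16\mu)$, equation $e$ is free of noise in all the instances. In that case $x'_e=x_e+h_e$, and $e$ is good by Lemma 3.5. By Step 1, the acceptance probabilities for these two laws of $Y$ differ by at least $1/8$.

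*Step 3: reduction to one instance.* Binary digit $j$ of $Y_{e,t}$ equals $y_e^{t,j}$ plus a carry, modulo two. The carry depends only on the instances $(t,j')$ with $j'<j$.

Order the pairs $(t,j)$ lexicographically. For $0\le i\le\mu J$, let $\mathcal H_i$ be the law in which the first $i$ digits are generated as in Step 2, for all equations, and the remaining digits are uniform. Thus $\mathcal H_0$ and $\mathcal H_{\mu J}$ are the two laws just compared.

Given an instance of 4XOR, choose $i$ uniformly from $1,\dots,\mu J$. On its left sides, simulate the first $i-1$ planted instances with our own secrets and noise. This determines the first $i-1$ digits and the carries into the next digit. Define that digit as the given right side plus the carry, modulo two, and fill the later digits uniformly.

The result has law $\mathcal H_i$ in the planted case and $\mathcal H_{i-1}$ in the null case. By telescoping, the test accepts a planted instance with probability at least $1/(8\mu J)$ greater than a null instance.

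*Step 4: amplification.* Split the given equations into a constant number of equal batches. In each batch, add to the right sides the values of the left sides at a fresh uniform vector. The batches become independent instances, all planted or all null.

Apply the test to each batch, and also to equally many null instances that we generate ourselves. Declare the input planted if the difference of acceptance frequencies exceeds $1/(16\mu J)$. With enough batches, Hoeffding's inequality makes both errors at most $1/100$. Replacing $m$ by the batch size changes only constants. The running time is $(mU)^{O(1)}=2^{O(\nu^2/m)}\nu^{O(1)}$, which proves (a).

*Step 5: the large field.* Let $p=p_\nu$. Take ordered pairs of unknowns as holders, so $b=\nu^2$. Use $\mu$ instances with common left sides and independent secrets and noise. Write $y_e^t=\alpha_e^t+\beta_e^t+\xi_e^t$, where $\alpha$ and $\beta$ are the sums of the first two and last two terms. A label proposes two unknowns in each secret, so $U=p^{2\mu}$. Then $D=O(\log\nu)$, and (5) holds for some $m=O(\nu^2\log\nu)$.

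Define $\rho:\mathbb Z_p\to\mathbb Z_q$ by $\rho(v)=\lfloor qv/p\rfloor\bmod q$. With independent uniform $r_{e,t}\in\mathbb Z_p$, set

$$x_{e,t}(u)=\rho\big(r_{e,t}+\alpha_e^t(u)\big),\qquad x'_{e,t}(u)=\rho\big(r_{e,t}+y_e^t+\lfloor p/q\rfloor h_{e,t}-\beta_e^t(u)\big).\tag{6}$$

If all the right sides are uniform, the table system is independent of $h$.

Now suppose that all the instances are planted, and use the true labels. When $\xi_e^t=0$, the two arguments in (6) are $v$ and $v+\lfloor p/q\rfloor h_{e,t}$, with $v$ uniform. For $p>q$, the residue $qv\bmod p$ is uniform, and $q\lfloor p/q\rfloor$ differs from $p$ by less than $q$. Hence $x'_{e,t}=x_{e,t}+h_{e,t}$ except with probability at most $q/p$.

An equation is therefore bad with probability at most $\mu(\eta+q/p)$, which is at most $1/(16\mu)$ for large $\nu$. Step 1 applies. Replace the $\mu$ instances by uniform ones one at a time, as in Step 3 but with no carries, and amplify as in Step 4. This proves (b). ∎

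**Proof of Corollary 3.2.** The upper bound is Corollary 2.2. The constant $c$ would contradict (H1) by Theorem 3.1(a). It would contradict (H2) by Theorem 3.1(b), after discarding surplus equations. For the last assertion, the sample size in Theorem 3.1 has $k\log M/n\le\varepsilon^2/c$. For a small enough fixed $\varepsilon$, the function $\psi$ is at most $\varepsilon$ on $(0,\varepsilon^2/c]$. ∎

**Proof of Theorem 3.3.** Split an instance from (H3) into a sufficiently large constant number of batches, as in Step 4. Let $m$ be the batch size, and put $q=2\lfloor m/(2\nu^2)\rfloor$. Then $q$ has order $\nu^\tau$, the noise rate is at most $1/q$, and $q^2\le p$.

Use the tables (6) with $\mu=1$. Let $\Lambda(x)$ contain only the representative of $x$ in $(-q/2,q/2]$. Under the true labels, an equation can be bad for three reasons:

- it is noisy, with probability at most $1/q$;
- the rounding in (6) fails, with probability at most $q/p\le1/q$;
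- $x_e$ is the one residue at which adding $h_e$ wraps around, with probability at most $1/q+1/p\le2/q$.

With probability at least $15/16$, at most $64m/q$ equations are bad.

Apply Lemma 3.6 with $D=q$, $B=1$, $U=p^2$ and $b=\nu^2\le m/q$. It gives $M=O(mq^3p^2)$, and on the event above $P_h$ is a $k$-mixture with $k=\lfloor68m/q\rfloor$.

Take $n=mq^2/2=N/(8\delta^2)$. Then $k/n=O(q^{-3})$, so the supposed risk bound is $O(q^{-2-3\kappa}\log^C\nu)$. This is at most $1/(256q^2)$ for large $\nu$. As in Step 1, the sign test accepts with probability at least $7/8$ in the planted case and at most $3/4$ in the null case. It runs in polynomial time, and amplification over the batches contradicts (H3). ∎

**Proof of Corollary 3.4.** Use the preceding construction. Let the columns of $G$ be the arrays that define the members of the family, extended by zero. Here $N=m$. For large $\nu$ we have $M\le N^3$ and $k\le N^{1-\kappa}$, with $\kappa=\tau/3$.

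In the planted case, the proof of Lemma 3.6 shows that $h$ is a sum of at most $k$ columns with probability at least $15/16$. Give the algorithm $y\sim\mathcal N(h,4I)$, and compare the sign of $\hat y_i$ with $h_i$ at a uniform coordinate. A wrong sign costs squared error at least one, so the signs differ with probability at most $1/8$.

In the null case, $G$ is independent of $h$. The signs then differ with probability at least $\Pr\{\mathcal N(0,1)>1/2\}>1/4$. Amplification contradicts (H3). ∎

**Proof of Lemma 3.5.** Let $W(a)=\prod_{t\le\mu}w(a_t)$ on $\mathbb Z^\mu$. By (1), the Hellinger affinity between $w$ and either unit shift of it is at least $1-\pi^2/q^2$. For any two probability mass functions, Cauchy–Schwarz bounds the squared affinity by twice the sum of their minimum. Thus, for every $h\in\{\pm1\}^\mu$,

$$\sum_a\min\{W(a),W(a+h)\}\ge\tfrac12(1-\pi^2/q^2)^{2\mu}\ge\tfrac12e^{-4\pi^2q}=:\omega.$$

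For each residue in $\mathbb Z_q^\mu$, take an independent Poisson process on $(0,\infty)$ of rate $\lambda=\mu\log(4q)/\omega$. Put $a$ in $\Lambda(x)$ if the process at $x-a$ has a point in $(0,W(a)]$.

Distinct vectors in the support of $W$ have distinct residues. Hence $|\Lambda(x)|$ is bounded by a Poisson variable of mean $\lambda$, which exceeds $3\lambda$ with probability at most $e^{-\lambda}$.

Suppose the process at $x-a$ has a point in $(0,\min\{W(a),W(a+h)\}]$. Then $a\in\Lambda(x)$. Since $x-a=(x+h)-(a+h)$, we also have $a+h\in\Lambda(x+h)$. For fixed $x$ and $h$, the probability that no $a$ has this property is at most $e^{-\lambda\omega}=(4q)^{-\mu}$.

A union bound over $x$ and $h$ gives total failure probability at most $4^{-\mu}+2^{-\mu}<1$. So suitable lists exist, each of size at most

$$3\lambda=6q^3\log(4q)\,e^{4\pi^2q}\le e^{50q}.\qquad∎$$

**Proof of Lemma 3.6.** Order each holder's equations. A *run* is a nonempty set of at most $D$ consecutive equations of one holder. There are at most $2mD$ runs. A member of the family is specified by three choices.

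1. Choose a run and a label $u$.
2. For each $e$ in the run, choose a vector $a_e$. It comes from $-\Lambda(x_e(u))$ for a left holder, and from $\Lambda(x'_e(u))$ for a right holder.
3. Replace at most $B$ of these vectors by arbitrary integer vectors in $[-q,q]^\mu$.

The member is $\phi_{I,a}$, where $I$ consists of the coordinates $(e,t)$ with $e$ in the run. Counting the choices gives the bound on $M$, and none of them refers to $h$.

Now fix $h$ and a labeling with at most $m_0$ bad equations. For a good equation, choose its left and right vectors from the lists so that they sum to $h_e$. For a bad equation, choose any listed right vector $a'_e$, and replace the left vector by $h_e-a'_e\in[-q,q]^\mu$.

Scan each holder's equations in order. Close a run when it reaches $D$ equations or, for a left holder, when it contains $B$ bad ones. At most $2m/D$ runs close for the first reason and at most $m_0/B$ for the second. Each of the $2b$ holders has at most one further run.

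Every run, with its chosen vectors, defines a member of the family. The runs cover each coordinate exactly twice, and their arrays sum to $h=2q\delta h$. Identity (2) completes the proof. ∎

## References

[N] The source note on K-divergence and Hellinger approximation by greedy mixtures (title and authors omitted in the copy used).

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

A. Bhaskara, A. T. Suresh and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

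E. Boyle, L. Kohl and P. Scholl. Homomorphic secret sharing from lattices without FHE. *EUROCRYPT*, 2019.

J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC*, 2019.

S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

A. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.*, 2018.

A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

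U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

N. Kocurek and P. Manohar. Spectral refutations of semirandom k-LIN over larger fields. Preprint, 2025.

J. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

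J. Li and A. Barron. Mixture density estimation. *NIPS 12*, 2000.

R. Raz. A counterexample to strong parallel repetition. *FOCS*, 2008.

A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
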